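\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\dE}{\delta H}
\newcommand{\eps}{\varepsilon}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nmix}{n_{\mathrm{mix}}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

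\title{Steps versus force evaluations for Metropolized Langevin dynamics\\ with general kinetic energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kinetic energy of Langevin dynamics can be modified in order to take larger timesteps or, in adaptively restrained simulations, to freeze most degrees of freedom. We determine how much can be gained in dimension~$d$ for the generalized Hybrid Monte Carlo scheme, which has one independent Metropolis test per Verlet step and reverses momenta at rejections. Fix a potential whose second derivatives $\partial_{q_i}^2$ are bounded above, an arbitrary even $C^1$ kinetic energy and a timestep. Suppose that at most $m$ coordinates move per step on average, for all smooth one-body perturbations of the potential of a fixed small size. We first prove that, for one of these perturbations, the scheme needs a number of steps of order at least $d\,m^{-3/4}$ to mix from a warm start, whatever the thermostat. We next show that an adaptively restrained kinetic energy with periodic resampling of the momenta attains this bound up to a logarithmic factor, for every $1\leq m\leq d$. This holds for smooth pair potentials of bounded degree on the torus whose Gibbs sampler satisfies a dimension-free Poincar\'e inequality. In the worst case over this class, no kinetic energy brings the number of steps below order $d^{1/4}$, whereas freezing lowers the number of force updates from order $d^{5/4}$ to~$d$, up to logarithms.
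\end{abstract}

%------------------------------------------------------------------
\section{Introduction}

Equilibrium properties of a molecular system are averages with respect to a probability measure $\nu(dq)\propto \rme^{-V(q)}\,dq$ on $\cD^d$, where $\cD=\R$ or $\cD=\T=\R/\mathbb{Z}$ and $d$ is large. (We take the inverse temperature equal to~1.) They are commonly computed by adding momenta $p\in\R^d$ and discretizing the Langevin dynamics
\begin{equation}
\label{eq:Langevin}
\left\{
\begin{aligned}
dq_t & = \nabla U(p_t)\,dt,\\
dp_t & = -\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\sqrt{2\gamma}\,dW_t .
\end{aligned}
\right.
\end{equation}
This dynamics preserves $\mu=\nu\otimes\kappa$, with $\kappa(dp)\propto\rme^{-U(p)}\,dp$, so the kinetic energy $U$ is a free parameter. Stoltz and Trstanova~\cite{ST} constructed a stable discretization of~\eqref{eq:Langevin} for general~$U$, of generalized Hybrid Monte Carlo (GHMC) type~\cite{Duane,Horowitz}. Two of the benefits they seek concern the cost of the simulation:
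\begin{enumerate}[(i)]
\item the rejection rate is of order $\dt^3$, with a prefactor depending on~$U$~\cite[Lemma~3.1]{ST}, so that a good kinetic energy may allow larger timesteps;
\item in adaptively restrained (AR) dynamics~\cite{AR}, $\nabla U$ vanishes for small momenta. Only the \emph{active} coordinates move, and only the forces involving them are updated.
\end{enumerate}

The aim of this work is to find the limits of both benefits as $d$ grows. Let $m$ be a bound on the mean number of active coordinates. Running the scheme for $n$ steps then has a budget $\mathcal W=mn$ of force updates. We prove two results on the number of steps needed to mix from a warm start.
\begin{enumerate}[(a)]
\item \emph{A lower bound for all kinetic energies} (Theorem~\ref{thm:lower}). Let $V_0$ be a potential with $\partial_{q_i}^2V_0$ bounded above. Choose any even $C^1$ function~$U$ and any timestep, both of which may depend on $d$ and~$V_0$. No convexity, separability or Lipschitz condition is required of~$U$. Then, after adding to each coordinate a suitable trigonometric polynomial of degree~2 and size~$\eps$, the scheme needs at least $c\sqrt{\eps}\,d\,m^{-3/4}$ steps, for all thermostats. Here $m$ has to be valid for all such perturbations; $m=d$ always is.
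\item \emph{A matching construction} (Theorem~\ref{thm:upper}). For each $1\leq m\leq d$, an AR kinetic energy with periodic resampling of the momenta mixes in $O(d\,m^{-3/4}\log^{3/4}(2d))$ steps. This holds for smooth pair potentials of bounded degree on $\T^d$, under a Poincar\'e inequality for the Gibbs sampler.
\end{enumerate}
On such systems the optimal worst-case relation between steps and force updates is therefore, up to logarithms,
\begin{equation}
\label{eq:tradeoff}
n\,\mathcal W^{3}\asymp d^{4},\qquad d^{1/4}\lesssim n\lesssim d .
\end{equation}
Benefit~(i) cannot bring the number of steps below order $d^{1/4}$. Benefit~(ii) does change an exponent: it lowers $\mathcal W$ from $d^{5/4}$ to~$d$, and~\eqref{eq:tradeoff} gives the price in steps.

Let us compare these results with earlier ones. The speed-up of AR dynamics was studied in~\cite{RST,TR}, through the cost of one step and a perturbative expansion of the asymptotic variance. Kinetic energies for Hybrid Monte Carlo were compared in~\cite{LFR} in terms of stability and geometric ergodicity. For the quadratic kinetic energy, the exponent $1/4$ is familiar from scaling limits~\cite{Beskos}, and mixing bounds of order $d^{1/4}$ have recently been obtained for a variant of GHMC~\cite{Ob}. The slowdown due to momentum reversals is discussed for instance in~\cite{RDV}. Lower bounds for Metropolized samplers with Gaussian momenta and full resampling are proved in~\cite{Chewi,LST}. For GHMC with partial refreshment, the closest lower bound we know is~\cite[Proposition~2.4]{BR}. It is of order $d^{1/6}$ in the dimension, for the quadratic kinetic energy and Gaussian targets, and also tracks the condition number. Updates of only some of the coordinates are analyzed in~\cite{NR,TMM} for random walk and overdamped proposals. To our knowledge, no lower bound of order $d^{1/4}$ uniform over kinetic energies and thermostats has been published, nor has either side of~\eqref{eq:tradeoff}.

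\medskip

The article has the following structure. Section~\ref{sec:scheme} describes the scheme and our measures of cost. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:AR} presents the AR kinetic energy which attains it. Two estimates used there are proved in Appendix~\ref{sec:technical}.

%------------------------------------------------------------------
\section{The generalized Hybrid Monte Carlo scheme}
\label{sec:scheme}

The following conditions are in force throughout.

\begin{assumption}
\label{ass:basic}
The functions $U:\R^d\to\R$ and $V:\cD^d\to\R$ are $C^1$, $U$ is even, and $\rme^{-U}$ and $\rme^{-V}$ are integrable.
\end{assumption}

Let $H(q,p)=V(q)+U(p)$. For a timestep $\dt>0$, the Verlet map $\Phi(q,p)=(q',p')$ is given by
\begin{equation}
\label{eq:Verlet}
w=p-\frac{\dt}{2}\nabla V(q),\qquad q'=q+\dt\,\nabla U(w),\qquad p'=w-\frac{\dt}{2}\nabla V(q').
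\end{equation}
The map $\Psi(q,p)=(q',-p')$ is an involution which preserves the Lebesgue measure and changes $w$ into $-w$. Define the energy error and the acceptance probability by
\[
\dE=H\circ\Psi-H,\qquad A=\min\left(1,\rme^{-\dE}\right).
\]
Then $\dE\circ\Psi=-\dE$. Since $A\,\rme^{-H}$ is invariant under~$\Psi$,
\begin{equation}
\label{eq:balance}
\E_\mu\left[A\,(f\circ\Psi)\right]=\E_\mu[Af]
\end{equation}
for $f$ bounded or nonnegative. The step from $(q^n,p^n)$ to $(q^{n+1},p^{n+1})$ consists of three operations:
\begin{enumerate}[(1)]
\item apply a \emph{thermostat} $T_n$, by which we mean any Markov kernel on $\cD^d\times\R^d$ which preserves~$\mu$ and does not change the positions;
\item replace the current state $x$ by $\Psi(x)$ with probability $A(x)$, using a fresh uniform variable;
\item change the sign of the momenta.
\end{enumerate}
An accepted move thus leads to $(q',p')$ and a rejected one to $(q,-p)$. Each operation preserves~$\mu$. Taking for $T_n$ Metropolized fluctuation/dissipation steps with any friction, or the identity, gives the positions of all the splitting schemes of~\cite[Section~3.3]{ST}; the timestep is halved when the Hamiltonian part is split. Our thermostats may also be non-reversible and depend on $n$, $q$ and~$V$.

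The \emph{activity} of the scheme is $\E_\mu[\cN]$, where
\[
\cN=\#\left\{i:\ \partial_iU(w)\neq0\right\}.
\]
It does not depend on the thermostats, and equals $d$ for the quadratic kinetic energy. If each coordinate enters a bounded number of terms of~$V$, one step requires $O(\cN)$ evaluations of these terms and of their gradients. As in the force count of~\cite{TR}, we do not charge for updates of the momenta.

The \emph{mixing time} $\nmix$ is the smallest $n$ such that
\[
\left\|\mathrm{Law}(q^n)-\nu\right\|_{\rm TV}\leq\frac14
\]
for all initial laws $\nu_0\otimes\kappa$ with $\nu_0\leq2\nu$. Here $\|\cdot\|_{\rm TV}$ is the supremum over events.

%------------------------------------------------------------------
\section{Lower bound for general kinetic energies}
\label{sec:lower}

Let $\B$ be the closed unit ball of $\R^5$. For $\alpha\in\R^5$, set
\[
b_\alpha(y)=\alpha_0+\alpha_1\cos(2\pi y)+\alpha_2\sin(2\pi y)+\alpha_3\cos(4\pi y)+\alpha_4\sin(4\pi y).
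\]
When $\alpha\in\B$, it holds $|b_\alpha|\leq\sqrt3$ and $|b_\alpha''|\leq165$. Given a reference potential $V_0$ and $\eps\in(0,1]$, we consider the family
\[
\cV_\eps(V_0)=\left\{V_a(q)=V_0(q)+\eps\sum_{i=1}^d b_{a_i}(q_i),\quad a=(a_1,\dots,a_d)\in\B^d\right\}.
\]
We write $\|y\|_\T$ for the distance from $y$ to the nearest integer.

\begin{theorem}
\label{thm:lower}
Let $U$ and $V_0$ satisfy Assumption~\ref{ass:basic}, and fix $\dt>0$, $\eps\in(0,1]$ and $m>0$. Suppose that the activity is at most $m$ for every potential in $\cV_\eps(V_0)$. Then there exist $V\in\cV_\eps(V_0)$ and at least $d/2$ indices $i$ such that, for all thermostats and all $n\geq1$, the scheme started from~$\mu$ satisfies
\begin{equation}
\label{eq:displacement}
\E\left[\left\|q_i^n-q_i^0\right\|_\T^2\right]\leq\frac{160}{\sqrt\eps}\,\frac{n\,m^{3/4}}{d}.
\end{equation}
If moreover $V_0$ is $C^2$ and $\partial_{q_j}^2V_0\leq K_0$ for all~$j$, with $K_0\geq0$, then for this $V$ and all thermostats
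\begin{equation}
\label{eq:lower}
\nmix\geq c\,\sqrt\eps\;d\,m^{-3/4},
\end{equation}
where $c>0$ depends only on $K_0$.
\end{theorem}

In particular $\nmix\geq c\sqrt\eps\,d^{1/4}$ for every kinetic energy. The reference potential can be Gaussian, interacting or non-convex, and the choice $U=V_0$ tested in~\cite[Section~4.2]{ST} is allowed when $V_0$ is even.

The exponent can be guessed as follows. Moving $m$ coordinates by $h$ produces an energy error of order $\sqrt m\,h^3$. Crossing a unit distance takes $1/h$ steps without reversal, which requires $h\lesssim m^{-1/4}$. This has to be repeated $d/m$ times. For general $U$, however, there is no small parameter in which to expand, and $U$ could be designed to cancel the energy error. The thermostat could also be designed to undo the reversals. We rule out the second possibility in Section~\ref{sec:reversals} and the first in Section~\ref{sec:hidden}.

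Both arguments involve the same quantity. Let $v_i\in[-1/2,1/2]$ be the difference between $\dt\,\partial_iU(w)$ and the nearest integer, ties being rounded towards~0. Then $v_i$ is a function of~$w$, $q_i'=q_i+v_i$ modulo~1, and $v_i\circ\Psi=-v_i$. We set
\[
G_i(V)=\E_\mu\left[\frac{|v_i|^{3/2}}{|\dE|^{1/2}}\right]\in[0,+\infty].
\]
Here and below, a ratio whose numerator vanishes is set to~0.

\subsection{Effect of the momentum reversals}
\label{sec:reversals}

\begin{proposition}
\label{prop:reversals}
For all thermostats, the scheme started from~$\mu$ satisfies
\[
\E\left[\left\|q_i^n-q_i^0\right\|_\T^2\right]\leq8n\,G_i(V).
\]
\end{proposition}

This is an $H^{-1}$ estimate in the spirit of~\cite{KV}, in which the only dissipation used is the randomness of the Metropolis test.

\begin{proof}
Let $r=1-\rme^{-|\dE|}$ and $Z=v_i\1_{\{r>|v_i|\}}$. Then
\[
r\circ\Psi=r,\qquad Z\circ\Psi=-Z,\qquad (1-A)+(1-A\circ\Psi)=r.
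\]
We attach to the scheme a counter $Y$, initially~0, which increases by $Z(x)$ whenever operation~(2) replaces $x$ by $\Psi(x)$. At any stage of the algorithm, with current state $x\sim\mu$, consider
\[
\mathcal F=\E\left[Y^2\right]+\E_\mu\left[g^2\right],\qquad g(x)=\E[Y\,|\,x].
\]
Operations~(1) and~(3) do not change $Y$, and the new state is conditionally independent of $Y$ given the old one. The new function $g$ is thus a conditional expectation of the old one, and $\mathcal F$ does not increase.

Consider now operation~(2), and denote by $\widetilde x,\widetilde Y,\widetilde g$ the updated quantities. For bounded~$f$, by~\eqref{eq:balance},
\[
\E\left[\widetilde Yf(\widetilde x)\right]=\E_\mu\left[A(g+Z)(f\circ\Psi)+(1-A)gf\right]=\E_\mu\left[(g+A\Theta)f\right],\qquad \Theta=g\circ\Psi-g-Z.
\]
Hence $\widetilde g=g+A\Theta$. Note that $\Theta\circ\Psi=-\Theta$. For any bounded $f$ with $f\circ\Psi=-f$, \eqref{eq:balance} gives
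\[
2\,\E_\mu[Afg]=\E_\mu\left[Af(g-g\circ\Psi)\right]=-\E_\mu\left[Af(\Theta+Z)\right].
\]
Using this with $f=Z$ and $f=\Theta$, we find
\[
\begin{aligned}
\E\big[\widetilde Y^2\big]-\E\big[Y^2\big]&=\E_\mu\left[2AZg+AZ^2\right]=-\E_\mu[AZ\Theta],\\
\E_\mu\big[\widetilde g^2\big]-\E_\mu\big[g^2\big]&=\E_\mu\left[2A\Theta g+A^2\Theta^2\right]=-\E_\mu[AZ\Theta]-\E_\mu\left[A(1-A)\Theta^2\right].
\end{aligned}
\]
By~\eqref{eq:balance} again, $\E_\mu[A(1-A)\Theta^2]=\frac12\E_\mu[Ar\Theta^2]$. The variation of $\mathcal F$ is therefore
\[
\E_\mu\left[A\left(-2Z\Theta-\frac r2\Theta^2\right)\right]\leq2\,\E_\mu\left[A\frac{Z^2}{r}\right].
\]
After $n$ steps the counter thus satisfies $\E[Y_n^2]\leq2n\,\E_\mu[AZ^2/r]$.

Modulo~1, $q_i^n-q_i^0=Y_n+Y_n'$, where $Y_n'$ is the sum of $v_i-Z$ over accepted moves. Stationarity gives $\E|Y_n'|\leq n\,\E_\mu[A|v_i|\1_{\{r\leq|v_i|\}}]$. Since $\|\cdot\|_\T\leq1/2$, we have $\|Y_n+Y_n'\|_\T^2\leq2Y_n^2+|Y_n'|$, so that
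\[
\E\left[\left\|q_i^n-q_i^0\right\|_\T^2\right]\leq4n\,\E_\mu\left[A\min\left(\frac{v_i^2}{r},|v_i|\right)\right]\leq4n\,\E_\mu\left[A\frac{|v_i|^{3/2}}{r^{1/2}}\right].
\]
By~\eqref{eq:balance}, the last expectation is at most twice its restriction to $\{\dE\geq0\}$. On this set $A\,r^{-1/2}=(\rme^{2\dE}-\rme^{\dE})^{-1/2}\leq\dE^{-1/2}$, which concludes the proof.
\end{proof}

\subsection{A part of the energy error that no kinetic energy can cancel}
\label{sec:hidden}

Given $q$ and $w$, the variation of kinetic energy over one step depends on the potential only through the two forces $\nabla V(q)$ and $\nabla V(q')$. We therefore look for perturbations which leave these forces unchanged but modify $V(q')-V(q)$. Hiding a perturbation from the evaluation points is a classical idea for quadrature, used for Langevin dynamics in~\cite{CLW}. Here it is carried out inside the stationary measure, with evaluation points that depend on the potential.

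\begin{lemma}
\label{lem:hidden}
For $y\in\cD$ and $0<|v|\leq1/2$, there is a unit vector $e\in\R^5$, depending measurably on $(y,v)$, such that
\[
b_e(y)=b_e'(y)=b_e'(y+v)=0,\qquad |b_e(y+v)|\geq\frac{32}{3}|v|^3.
\]
\end{lemma}

\begin{proof}
Let $\tau=\pi v$ and
\[
f(s)=2\cos(2\tau)\sin s-\cos\tau\,\sin(2s)-2\sin^3\tau .
\]
Then $f'(\pm\tau)=0$, $f(-\tau)=0$ and $f(\tau)=-4\sin^3\tau$. The function $f(2\pi(\cdot-y)-\tau)$ is of the form $b_\alpha$. Translations act on the coefficients by rotations, so $|\alpha|^2=4\cos^2(2\tau)+\cos^2\tau+4\sin^6\tau\in(0,9]$. We take $e=\alpha/|\alpha|$ and use $|\sin\tau|\geq2|v|$.
\end{proof}

\begin{proposition}
\label{prop:hidden}
Under the assumptions of the first part of Theorem~\ref{thm:lower}, there exists $a\in\B^d$ such that $G_i(V_a)\leq20\,m^{3/4}/(\sqrt\eps\,d)$ for at least $d/2$ indices~$i$.
\end{proposition}

\begin{proof}
We draw $(a,q,p)\in\B^d\times\cD^d\times\R^d$ with density proportional to $\rme^{-V_a(q)-U(p)}$. Given~$a$, the law of $(q,p)$ is the measure $\mu$ associated with~$V_a$. In particular $\E[\cN]\leq m$.

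Say that the index $i$ is \emph{interior} if $|a_i|^2\leq1-1/320$. Given $(q,p)$, the density of $a_i$ with respect to the uniform probability on $\B$ is at most $\rme^{2\sqrt3}<32$. Hence
\begin{equation}
\label{eq:interior}
\Prob(i\text{ is not interior})\leq32\cdot\frac52\cdot\frac1{320}=\frac14 .
\end{equation}

In the variables $(a,q,w)$, the density is proportional to
\begin{equation}
\label{eq:density}
\exp\left(-V_a(q)-U\Big(w+\frac\dt2\nabla V_a(q)\Big)\right).
\end{equation}
Condition on $(q,w)$, which fixes $q'$, $v$ and $\cN$. For each $i$ with $v_i\neq0$, let $e_i$ be given by Lemma~\ref{lem:hidden} for the pair $(q_i,v_i)$, and write $a_i=a_i^\perp+s_ie_i$ with $a_i^\perp$ orthogonal to~$e_i$. Condition further on these $a_i^\perp$, and on $a_j$ for the indices with $v_j=0$. We denote by $\mathcal G$ all this information.

By Lemma~\ref{lem:hidden}, $V_a(q)$, $\nabla V_a(q)$ and $\nabla V_a(q')$ do not depend on the remaining variables~$s_i$. This has two consequences. First, \eqref{eq:density} does not depend on them. Given $\mathcal G$, the $s_i$ are thus independent and uniform on $[-\lambda_i,\lambda_i]$, with $\lambda_i^2=1-|a_i^\perp|^2$. Second, $p$ and $p'$ do not depend on them, so that
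\[
\dE=\zeta+\eps\sum_{i:\,v_i\neq0}s_i\,b_{e_i}(q_i'),
\]
with $\zeta$ measurable with respect to~$\mathcal G$.

The set $I=\{i:\ v_i\neq0,\ \lambda_i^2\geq1/320\}$ is $\mathcal G$-measurable. It contains all interior indices with $v_i\neq0$, and $|I|\leq\cN$. Suppose that it is not empty. The conditional variance $\sigma^2$ of $\dE$ satisfies
\[
\sigma^2\geq\frac{\eps^2}{3\cdot320}\left(\frac{32}3\right)^2\sum_{i\in I}|v_i|^6\geq\frac{\eps^2}{9}\sum_{i\in I}|v_i|^6 .
\]
As a sum of independent uniform variables, $\dE$ has a log-concave conditional density. A log-concave probability density on $\R$ of variance $\sigma^2$ is bounded by $1/\sigma$~\cite[Lemma~5.5]{LV}. Therefore
\[
\E\left[|\dE|^{-1/2}\,\middle|\,\mathcal G\right]\leq\frac1\sigma\int_{-\sigma/2}^{\sigma/2}\frac{dy}{|y|^{1/2}}=\sqrt{\frac8\sigma}.
\]
On the other hand, by H\"older's inequality,
\[
\sum_{i\in I}|v_i|^{3/2}\leq|I|^{3/4}\left(\sum_{i\in I}|v_i|^6\right)^{1/4}\leq\cN^{3/4}\sqrt{\frac{3\sigma}{\eps}}.
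\]
The factor $\sigma$ cancels in the product. Taking expectations and using Jensen's inequality,
\[
\E\left[\sum_{i\text{ interior}}G_i(V_a)\right]=\E\left[\sum_{i\text{ interior}}\frac{|v_i|^{3/2}}{|\dE|^{1/2}}\right]\leq\sqrt{\frac{24}{\eps}}\;\E\left[\cN^{3/4}\right]\leq\frac{5m^{3/4}}{\sqrt\eps}.
\]
By Markov's inequality, the expected number of interior indices with $G_i(V_a)>20\,m^{3/4}/(\sqrt\eps\,d)$ is at most $d/4$. In view of~\eqref{eq:interior}, the expected number of all such indices is at most $d/2$, which gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The estimate~\eqref{eq:displacement} follows from Propositions~\ref{prop:reversals} and~\ref{prop:hidden}. To prove~\eqref{eq:lower}, fix an index $i$ for which it holds, and let $\rho$ be the density under~$\nu$ of $q_i$ modulo~1.

We first bound $\rho$. With $K_1=K_0+165$, it holds $\partial_{q_i}^2V\leq K_1$. Sums and integrals of log-convex functions are log-convex, so $\log\rho(y)+K_1y^2/2$ is convex. It is finite almost everywhere, hence everywhere. At a maximum point $y_0$ of the periodic function~$\rho$, this convexity gives $\log\rho(y)\geq\log\rho(y_0)-K_1(y-y_0)^2/2$. Integrating over $|y-y_0|\leq1/2$ shows that $\rho\leq\rme^{K_1/8}$.

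Let $\mathcal I\subset\T$ be an arc with $\int_{\mathcal I}\rho=1/2$, and let $\nu_0=\nu(\,\cdot\,|\,q_i\in\mathcal I)\leq2\nu$. If $n=\nmix$ is finite, the scheme started from $\nu_0\otimes\kappa$ has $q_i^n\notin\mathcal I$ with probability at least $1/4$. For the scheme started from~$\mu$, this means that
\[
\Prob\left(q_i^0\in\mathcal I,\ q_i^n\notin\mathcal I\right)\geq\frac18 .
\]
Set $\varrho=\rme^{-K_1/8}/32$. The points of $\mathcal I$ within distance $\varrho$ of its endpoints have probability at most $1/16$. Hence $\|q_i^n-q_i^0\|_\T\geq\varrho$ with probability at least $1/16$, and the left-hand side of~\eqref{eq:displacement} is at least $\varrho^2/16$. This proves~\eqref{eq:lower} with $c=\varrho^2/2560$. \qed

\begin{remark}
\label{rmk:scope}
The kinetic energy and the timestep are fixed before the perturbation, as is usual for worst-case bounds~\cite{LST}. The theorem says nothing about a kinetic energy tailored to the perturbation itself. Some restriction of this kind is needed to treat every~$V_0$, since there are no rejections at all for $V=0$ on $\T^d$. The theorem also does not cover proposals made of several Verlet steps, nor the persistent uniform variables of~\cite{Neal,BR,Ob}.
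\end{remark}

%------------------------------------------------------------------
\section{Application to adaptively restrained dynamics}
\label{sec:AR}

We now show that Theorem~\ref{thm:lower} is optimal up to a logarithm, for all~$m$, on systems with local interactions. For $J\subset\{1,\dots,d\}$, let $P_J$ be the conditional expectation under~$\nu$ given $(q_j)_{j\notin J}$, and let $P_i=P_{\{i\}}$. We denote by $\|\cdot\|$ and $\Var$ the norm and the variance in $L^2(\nu)$.

\begin{assumption}
\label{ass:local}
It holds $\cD=\T$, and there are an integer $K\geq2$ and a graph on $\{1,\dots,d\}$ of maximal degree at most~$K$ such that:
\begin{enumerate}[(i)]
\item $V(q)=\sum_i\phi_i(q_i)+\sum_{i\sim j}\phi_{ij}(q_i,q_j)$, with one term per edge in the second sum, where all the terms are $C^3$ with partial derivatives of orders 1 to~3 bounded by~$K$;
\item $\Var(g)\leq K\sum_i\|g-P_ig\|^2$ for all $g\in L^2(\nu)$.
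\end{enumerate}
\end{assumption}

Condition~(ii) is the Poincar\'e inequality for the Gibbs sampler. It holds for product measures by the Efron--Stein inequality. It also holds under Dobrushin's condition~\cite{Wu}, hence for weak enough pair interactions, whatever the functions~$\phi_i$. Note that $|\partial_iV|\leq F:=K(K+1)$.

\subsection{The kinetic energy}

Fix once and for all a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,+\infty)$. For $R>1$, let
\begin{equation}
\label{eq:UR}
U_R(p)=\sum_{i=1}^du(p_i),\qquad u(y)=\psi(|y|-R).
\end{equation}
As in~\cite{AR,ST}, a coordinate is frozen when its momentum is small, here when it lies in $[-R,R]$. Unlike in these works, the kinetic energy does not return to the quadratic one outside this interval. Instead $|u'|\leq1$, and $u''$ and $u'''$ are bounded independently of~$R$. Since $\max(0,y-1)\leq\psi(y)\leq y$ for $y\geq0$,
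\[
\int_\R\rme^{-u}=2(R+z),\qquad z=\int_0^{\infty}\rme^{-\psi}\in[1,2].
\]
Given an integer $\ell\geq1$, we take $\dt=1/\ell$. The thermostat $T_n$ draws new momenta from~$\kappa$ when $n$ is a multiple of~$\ell$, and is the identity otherwise. Every Verlet step keeps its own Metropolis test. From now on, $c$, $C$ and their indexed versions are positive constants which depend only on~$K$.

\begin{theorem}
\label{thm:upper}
Suppose that Assumption~\ref{ass:local} holds. Let $1\leq m\leq d$, $M\geq1$, $\eta\in(0,1/2)$ and $L=\log(2dM/\eta)$. There are constants $C_0,C$ such that the scheme with kinetic energy $U_R$ and
\[
R=9K^2\,\frac dm,\qquad \ell=\left\lceil C_0\,m^{1/4}L^{3/4}\right\rceil
\]
has activity at most $m$ and, for every initial law $\nu_0\otimes\kappa$ with $\nu_0\leq M\nu$, satisfies
\[
\left\|\mathrm{Law}(q^n)-\nu\right\|_{\rm TV}\leq\eta\qquad\text{for all}\qquad n\geq C\,d\,m^{-3/4}L^{3/4}\log\frac{2M}{\eta}.
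\]
\end{theorem}

\subsection{Convergence of the law}

The proof rests on two estimates, which are established in Appendix~\ref{sec:technical}. The first one shows that the admissible timestep is governed by $m$ and not by~$d$.

\begin{lemma}
\label{lem:energy}
Let $R=9K^2d/m$ with $1\leq m\leq d$. There is a constant $C_1$ such that, if $t\geq1$ and $\ell\geq C_1(mt^3)^{1/4}$, then the activity is at most $m$ and
\[
\mu\left(|\dE|>\dt\right)\leq(d+3)\,\rme^{-t}.
\]
\end{lemma}

The second one concerns $\ell$ Verlet steps without Metropolis test. Let $\widehat q$ be the position component of $\Phi^\ell(q,p)$.

\begin{lemma}
\label{lem:unadjusted}
If $R\geq2F+2$, then for all bounded measurable functions $f,g$ on $\T^d$,
\[
\E_\mu\left[\big(f(\widehat q)-g(q)\big)^2\right]\geq\frac cR\,\Var(g).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $t=C_2L$, with $C_2\geq1$ chosen below, and $C_0=C_1C_2^{3/4}$. Both lemmas apply, since $9K^2\geq2F+2$.

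Let $\mathcal B$ be the set of $x$ such that $|\dE(\Phi^jx)|>\dt$ for some $0\leq j<\ell$. If $j$ is the first such index, then $H(\Phi^jx)\leq H(x)+1$. Since $\Phi$ preserves the Lebesgue measure,
\[
\mu(\mathcal B)\leq\rme\,\ell\,\mu\left(|\dE|>\dt\right)\leq\rme\,s,\qquad s:=\ell(d+3)\rme^{-t}.
\]
From a state outside $\mathcal B$, the next $\ell$ proposals are all accepted with probability at least $\rme^{-\ell\dt}=\rme^{-1}$, in which case the final position is~$\widehat q$.

The positions $(q^{k\ell})_{k\geq0}$ form a Markov chain, whose kernel $Q$ preserves~$\nu$. For $0\leq f\leq1$, the total variance formula and Lemma~\ref{lem:unadjusted} give, at stationarity,
\[
\begin{aligned}
\Var(f)-\Var(Qf)&=\E\left[\big(f(q^\ell)-Qf(q^0)\big)^2\right]\\
&\geq\rme^{-1}\,\E_\mu\left[\big(f(\widehat q)-Qf(q)\big)^2\1_{\mathcal B^c}\right]\geq\frac{c_0}{R}\Var(Qf)-s,
\end{aligned}
\]
for some $c_0\in(0,1)$. This is a weak Poincar\'e inequality, of the type used for Markov chains in~\cite{ALPW}. Since $0\leq Qf\leq1$, it can be iterated:
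\[
\Var(Q^kf)\leq\left(1+\frac{c_0}{R}\right)^{-k}+\frac{Rs}{c_0}.
\]
We have $R\leq9K^2d$ and $\ell\leq(C_1+1)\,d\,t$. The last term is therefore at most $Cd^3\rme^{-t/2}$, which is smaller than $\eta^2/(2M)$ if $C_2$ is large enough. The first term is smaller than $\eta^2/(2M)$ for $k\geq CR\log(2M/\eta)$. For such~$k$, by the Cauchy--Schwarz inequality,
\[
\left|\int Q^kf\,d\nu_0-\int f\,d\nu\right|\leq\sqrt{M\,\Var(Q^kf)}\leq\eta .
\]
This is the desired bound for $n=k\ell$. It extends to $k\ell<n<(k+1)\ell$, because the transition from $q^{k\ell}$ to $q^n$ is also a Markov kernel preserving~$\nu$.
\end{proof}

\subsection{Optimal trade-off between steps and force updates}

The parameters in Theorem~\ref{thm:upper} depend on the potential only through~$K$. Combining it with Theorem~\ref{thm:lower} gives the precise form of~\eqref{eq:tradeoff}.

\begin{corollary}
\label{cor:tradeoff}
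Let $\eps\in(0,1]$, and suppose that all the potentials in $\cV_\eps(V_0)$ satisfy Assumption~\ref{ass:local} with the same~$K$. For $1\leq m\leq d$, let
\[
n_\star(m)=\inf\ \sup_{V\in\cV_\eps(V_0)}\nmix,
\]
where the infimum runs over the kinetic energies and timesteps with activity at most $m$ on $\cV_\eps(V_0)$, and over all thermostats, which may depend on~$V$. Then
\[
c\,\sqrt\eps\;d\,m^{-3/4}\leq n_\star(m)\leq C\,d\,m^{-3/4}\log^{3/4}(2d).
\]
\end{corollary}

The hypothesis holds for instance for $V_0=0$, with a universal~$K$. Up to logarithms and for fixed~$\eps$, the optimal costs are as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Active coordinates & $d$ & $m$ & $1$\\
\hline
Steps & $d^{1/4}$ & $d\,m^{-3/4}$ & $d$\\
\hline
Force updates & $d^{5/4}$ & $d\,m^{1/4}$ & $d$\\
\hline
\end{tabular}
\end{center}
A kinetic energy which keeps a fixed fraction of the coordinates active, such as the quadratic one, needs in the worst case at least of order $d^{5/4}$ force updates. Improving this exponent requires the active fraction to decay polynomially in~$d$. For $m=1$, the number of force updates is comparable to that of single-site Metropolis algorithms, but it is reached within GHMC, with a global acceptance test.

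The upper bound uses periodic resampling to renew the set of active coordinates. We do not know whether the bound of Theorem~\ref{thm:lower} can be attained for all $m$ with the constant-friction thermostat of~\cite{ST}.

%------------------------------------------------------------------
\appendix
\section{Technical results used in the proof of Theorem~\ref{thm:upper}}
\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We may assume that $\dt\,F\leq2$. Let $(q,p)\sim\mu$ and
\[
\Lambda=\{i:\ |w_i|>R-1\}.
\]
For $i\notin\Lambda$, the three momenta $p_i,w_i,p_i'$ lie in $[-R,R]$. Such a coordinate is not active and carries no kinetic energy.

\emph{Geometry of $\Lambda$.} Given $q$, the event $\{i\notin\Lambda\}$ means that $p_i$ lies in a given subinterval of $[-R,R]$ of length $2(R-1)$. The indices thus belong to $\Lambda$ independently, with probability
\[
\theta=\frac{1+z}{R+z}\leq\frac3R=\frac{m}{3K^2d}.
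\]
The activity is at most $d\theta\leq m$. Moreover $\E[\rme^{|\Lambda|}]\leq\rme^{2m}$, so that $\Prob(|\Lambda|\geq2m+t)\leq\rme^{-t}$.

A connected set of $k$ vertices is the range of a walk of length $2k-2$, so there are at most $dK^{2k}$ such sets. The probability that $\Lambda$ has a connected component with at least $k=\lceil t\rceil$ vertices is then at most $d(K^2\theta)^k\leq d\,\rme^{-t}$. Outside an event of probability $(d+1)\rme^{-t}$, the components $\Gamma$ of $\Lambda$ therefore satisfy
\begin{equation}
\label{eq:clusters}
\sum_\Gamma|\Gamma|^2\leq t(2m+t)\leq3mt^2.
\end{equation}

\emph{Decomposition of the energy error.} We use the variables $(q,w)$, in which $\Psi(q,w)=(q+\dt\,\nabla U_R(w),-w)$. Condition on $\Lambda$ and on $(q_j,w_j)_{j\notin\Lambda}$. Up to a constant, the energy is $\sum_\Gamma H_\Gamma$, with
\[
H_\Gamma=V_\Gamma(q)+\sum_{i\in\Gamma}u\Big(w_i+\frac\dt2\partial_iV(q)\Big),
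\]
where $V_\Gamma$ is the sum of the terms of $V$ involving a coordinate in~$\Gamma$. No edge joins two components, so $H_\Gamma$ is a function of $(q_\Gamma,w_\Gamma)$ only. These blocks are thus conditionally independent, with densities proportional to $\rme^{-H_\Gamma}$ on $(\T\times\{|y|>R-1\})^\Gamma$. The map $\Psi$ acts on each block as a volume-preserving involution~$\Psi_\Gamma$. Hence $\dE=\sum_\Gamma\delta_\Gamma$, with conditionally independent terms $\delta_\Gamma=H_\Gamma\circ\Psi_\Gamma-H_\Gamma$.

Write $f_i=\partial_iV(q)$ and $f_i'=\partial_iV(q')$. Each coordinate moves by at most $\dt$, so $f_i'-f_i=O(\dt)$. The trapezoidal rule and a Taylor expansion give, with constants depending only on~$K$,
\[
\begin{aligned}
V_\Gamma(q')-V_\Gamma(q)&=\frac\dt2\sum_{i\in\Gamma}u'(w_i)(f_i+f_i')+O\left(\dt^3|\Gamma|\right),\\
u\Big(w_i-\frac\dt2f_i'\Big)-u\Big(w_i+\frac\dt2f_i\Big)&=-\frac\dt2u'(w_i)(f_i+f_i')+\frac{\dt^2}{8}u''(w_i)\left((f_i')^2-f_i^2\right)+O\left(\dt^3\right).
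\end{aligned}
\]
Therefore $|\delta_\Gamma|\leq C_3\dt^3|\Gamma|$. Changing variables by $\Psi_\Gamma$ on $\{\delta_\Gamma<0\}$, the conditional expectations satisfy
\[
0\leq\E[\delta_\Gamma]=\E\left[\delta_\Gamma\left(1-\rme^{-\delta_\Gamma}\right)\1_{\{\delta_\Gamma>0\}}\right]\leq\E\left[\delta_\Gamma^2\right].
\]

\emph{Conclusion.} Let $\Sigma^2=C_3^2\dt^6\sum_\Gamma|\Gamma|^2$. By Hoeffding's inequality, $|\dE|\leq\Sigma^2+\Sigma\sqrt{2t}$ with conditional probability at least $1-2\rme^{-t}$. When~\eqref{eq:clusters} holds, $\Sigma^2\leq3C_3^2C_1^{-4}\dt^2/t$. Then $\Sigma^2+\Sigma\sqrt{2t}\leq\dt$ if $C_1$ is large enough.
\end{proof}

The proof of Lemma~\ref{lem:unadjusted} requires a Poincar\'e inequality for random blocks. The second half of the following argument is the detectability lemma of~\cite{AAV}, whose short proof we reproduce in our setting.

\begin{lemma}
\label{lem:blocks}
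Let $J$ be a random subset of $\{1,\dots,d\}$ such that $\Prob(i\in J)\geq\vartheta$ for all~$i$. Then $\E\|g-P_Jg\|^2\geq c\,\vartheta\,\Var(g)$ for all $g\in L^2(\nu)$.
\end{lemma}

\begin{proof}
Partition the vertices into sets $I_1,\dots,I_{K+1}$, none of which contains an edge. By conditional independence, $P_i$ and $P_j$ commute unless $i\sim j$, and $P_S=\prod_{i\in S}P_i$ for $S\subset I_k$. For fixed~$k$, we thus have the orthogonal decomposition
\[
g=\sum_{S\subset I_k}g_S,\qquad g_S=\prod_{i\in S}(1-P_i)\prod_{i\in I_k\setminus S}P_i\,g .
\]
It gives
\begin{equation}
\label{eq:color}
\E\|g-P_Jg\|^2\geq\E\|g-P_{J\cap I_k}g\|^2=\sum_{S\subset I_k}\Prob(S\cap J\neq\emptyset)\,\|g_S\|^2\geq\vartheta\,\|g-P_{I_k}g\|^2 .
\end{equation}

Assume now that $g$ has mean~0. Number the vertices so that those of $I_1$ come first, then those of $I_2$, and so on. Set $h_0=g$ and $h_j=P_jh_{j-1}$, so that $h_d=P_{I_{K+1}}\cdots P_{I_1}g$. For a fixed~$i$, the quantity $\|(1-P_i)h_j\|$ vanishes at $j=i$. From $j-1$ to~$j$, it does not increase if $j\not\sim i$, and it increases by at most $\|h_j-h_{j-1}\|$ if $j\sim i$. Hence $\|(1-P_i)h_d\|\leq\sum_{j\sim i}\|h_j-h_{j-1}\|$. By Assumption~\ref{ass:local}(ii),
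\[
\|h_d\|^2\leq K\sum_i\|(1-P_i)h_d\|^2\leq K^3\sum_j\|h_j-h_{j-1}\|^2=K^3\left(\|g\|^2-\|h_d\|^2\right).
\]
Since the $P_{I_k}$ are contractions, it follows that
\[
\left(1-\left(1+K^{-3}\right)^{-1/2}\right)\|g\|\leq\|g-h_d\|\leq\sum_{k=1}^{K+1}\|g-P_{I_k}g\|.
\]
We conclude by using~\eqref{eq:color} for the largest term of this sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unadjusted}]
Since $\ell\dt=1$, each momentum stays within distance $F$ of its initial value during the $\ell$ steps, including at half steps. The coordinates outside
\[
X=\{i:\ |p_i|>R-F\}
\]
therefore never move. The set $X$ is independent of~$q$. The indices belong to it independently, with probability $(F+z)/(R+z)\in[1/R,1/2]$. Let $S$ be the set of elements of $X$ which have no neighbor in~$X$.

Condition on $X$; the momenta remain independent. The vector $\widehat q_{S^c}$ is a function of $(q_{S^c},p_{S^c})$. For $i\in S$, the neighbors of $i$ do not move, so $\widehat q_i$ is a function of $(q_i,p_i,q_{S^c})$. The law of $\widehat q$ given $q$ is thus a product
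\begin{equation}
\label{eq:product}
\mathcal K\left(q_{S^c};d\widehat q_{S^c}\right)\prod_{i\in S}\mathcal K_i\left(q_i,q_{S^c};d\widehat q_i\right).
\end{equation}

We claim that each $\mathcal K_i$ is bounded below by $c_1$ times the Lebesgue measure on~$\T$, for some $c_1\in(0,1)$. Let $\chi(p_i)\in\R$ be the total displacement of the coordinate~$i$. Each of the $3\ell$ updates of $(q_i,p_i)$ is $(1+C\dt)$-Lipschitz, so $\chi$ has a Lipschitz constant at most~$C_4$. Moreover $\chi(R-F)=0$, because the coordinate stays frozen, and $\chi(R+F+1)=1$, because its velocity is always~1. The preimage in $[R-F,R+F+1]$ of a Borel set $B\subset[0,1]$ therefore has measure at least $|B|/C_4$. The conditional density of $p_i$ is at least $\rme^{-F-1}/(2F+4)$ almost everywhere on this interval, and the claim follows.

Write $\mathcal K_i=c_1\,d\widehat q_i+(1-c_1)\mathcal K_i'$ and expand the product~\eqref{eq:product}. It becomes a mixture of Markov kernels $\mathcal K^J$, where $J$ is obtained by keeping each element of $S$ independently with probability~$c_1$. The kernel $\mathcal K^J$ does not depend on $(q_i)_{i\in J}$. By Jensen's inequality, and since $P_Jg$ is the best approximation of $g$ by such functions,
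\[
\int\big(f(\widehat q)-g(q)\big)^2\,\mathcal K^J(q;d\widehat q)\,\nu(dq)\geq\left\|\mathcal K^Jf-g\right\|^2\geq\|g-P_Jg\|^2 .
\]
We finally average over $X$ and $J$. Each index belongs to $J$ with probability at least $c_12^{-K}/R$, so that Lemma~\ref{lem:blocks} gives the result.
\end{proof}

%------------------------------------------------------------------
\end{document}
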